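# The Price of Delay in Heat Storage Optimization and Minimax Thresholds in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heat storage model of Bäuerle and Döttling, a prosumer trades with a district heating network before the next heat balance is known. We ask how much this delay can cost. The heat balance is a known forecast plus errors with conditional mean zero, and only their total variance is given. For one period of delay we solve the minimax problem for every forecast and horizon. The thresholds come from a band of constant width whose centre follows a scalar recursion.

For zero forecast we then study the worst-case cost per unit of variance. One period of delay removes exactly half of the saving offered by the network, whatever the prices and the capacity. If trades are scheduled in blocks of $d$ periods, the share removed is exactly the $d$-th iterate at zero of $x\mapsto(1+x^2)/2$. Under a rolling delay of $d$ periods, the remaining share lies between $1/(2d)$ and $2/d$, and both constants are sharp. When surplus heat earns nothing, we obtain this share and an optimal policy for every $d$.

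## 1. Introduction

Bäuerle and Döttling (2026) consider a household with a hot water tank, random heat production and consumption, and a connection to a district heating network. They prove that a policy with two time-dependent thresholds is optimal and approximate the thresholds by policy gradients. The problem is non-trivial because of a delay. A controller without delay would buy when the tank runs empty and sell when it runs full. With delay, it must keep margins against emergency heating and overflow.

This raises the question of how much of the benefit of the network survives the delay, and what happens when the delay is longer than one period. For a given distribution the answer is generally numerical, and with a longer delay the state has to contain all outstanding trades. We show that the worst case over all unbiased forecast errors has explicit answers.

We keep the lossless tank and the fixed prices, but drop independence. Our guarantees therefore apply to independent heat balances with finite variances. The matching worst cases generally use uncorrelated but dependent errors.

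*Related literature.* Storage that absorbs the forecast errors of supply scheduled in advance is studied by Bejan, Gibbens and Kelly (2012) and by Gast, Tomozei and Le Boudec (2012). Su and El Gamal (2011) obtain closed forms for independent Laplace errors. A rolling delay is a lead time in a system with lost sales. For a fixed i.i.d. demand and linear holding costs, Xin and Goldberg (2016) show that the benefit of feedback decays exponentially in the lead time.

Minimax ordering under a variance constraint goes back to the one-period rule of Scarf (1958). Gallego (2001) treats multi-period minimax models by dynamic programming. The closest explicit multi-period solution known to us is that of Xin and Goldberg (2022). There demand itself is a martingale with given mean and support, shortages are backlogged, and there is no capacity or lead time.

Several of our tools are classical. Squaring a reflected recursion is due to Kingman (1962). Sharp second-moment bounds for martingale maxima are due to Dubins and Schwarz (1988), and the envelope method for martingale inequalities is developed by Beiglböck and Nutz (2014). Our lower bounds use price processes in the manner of Jouini and Kallal (1995). The map $(1+x^2)/2$ appears in Moser's (1956) solution of Cayley's stopping problem.

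*Our contribution.* First, we extend Scarf's rule to a finite tank with purchases, sales, an arbitrary forecast and an arbitrary horizon. All $2T$ minimax thresholds follow from a concave maximization in one variable. Second, we determine the price of the delay. The result is exact for scheduled trades at all prices, which includes the original timing. It is also exact for every rolling delay when the selling price is zero. For a rolling delay $d\ge2$ and a positive selling price, we determine the remaining share only up to a factor of four.

*Outline of the paper.* Section 2 describes the model. Section 3 gives the minimax policy for one period of delay, and Section 4 gives the price of the delay. Section 5 evaluates the formulas. The proofs are in the appendices.

## 2. The heat storage problem with unbiased forecasts

Write $x^\pm=\max\{\pm x,0\}$ and $[x]_a^b=\min\{b,\max\{a,x\}\}$. The tank has capacity $P>0$. The selling, buying and emergency prices satisfy $0\le p_{\rm out}\le p_{\rm in}<p_{\rm em}$ and $p_{\rm in}>0$. Put
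$$\delta=p_{\rm in}-p_{\rm out},\qquad \bar p=\tfrac12(p_{\rm in}+p_{\rm out}).$$

**Definition 2.1.** Fix a horizon $T\ge1$ and a forecast $\mu_1,\dots,\mu_T\in\mathbb R$. A *scenario* $Z$ consists of a filtration $(\mathcal F_t)_{t=0}^T$ on some probability space and adapted, square-integrable heat balances $Z_1,\dots,Z_T$ with $\mathbb E[Z_{t+1}\mid\mathcal F_t]=\mu_{t+1}$. Its *total variance* is
$$v(Z)=\sum_{t=1}^T\mathbb E(Z_t-\mu_t)^2.$$

Let $a_t$ be the amount traded in period $t$, with purchases counted as positive. Starting from $X_0=x_0\in[0,P]$, the storage level evolves by
$$W_{t+1}=X_t+a_t+Z_{t+1},\qquad X_{t+1}=[W_{t+1}]_0^P .$$
The total reward is
$$R=\sum_{t=0}^{T-1}\big(-p_{\rm in}a_t^++p_{\rm out}a_t^--p_{\rm em}W_{t+1}^-\big)+p_{\rm out}X_T .$$

A policy is a sequence of integrable trades such that $a_t$ is measurable with respect to a given $\sigma$-field $\mathcal G_t$. We consider two kinds of delay.

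- *Scheduled trades:* $\mathcal G_t=\mathcal F_{d\lfloor t/d\rfloor}$ with $d\ge1$. All trades in a block of $d$ periods are fixed at its start.
- *Rolling delay:* $\mathcal G_t=\mathcal F_{(t+1-d)^+}$ with $d\ge0$. The case $d=0$ means no delay.

For $d=1$ both give the timing of Bäuerle and Döttling. They also require the post-state $Y_t=X_t+a_t$ to lie in $[0,P]$, and we impose this in Section 3. In Section 4, where trades may be fixed before $X_t$ is known, we drop the constraint.

## 3. Minimax policy

Let $d=1$ and fix a parameter $\tau>0$. For $m\in[0,P]$ define
$$
\begin{aligned}
z_1&=m, & z_2&=\frac{\delta m}{p_{\rm em}-p_{\rm out}}+\frac\tau2(p_{\rm em}-p_{\rm in}),\\
z_3&=\frac{p_{\rm out}P+\delta m}{p_{\rm in}}-\frac\tau2p_{\rm out}, &
z_4&=\frac{p_{\rm out}P+\delta m}{p_{\rm em}}+\frac\tau2(p_{\rm em}-p_{\rm in}-p_{\rm out}),
\end{aligned}
$$
and $\Psi(m)=\min\{\max(z_1,z_2),\max(z_3,z_4)\}$. Starting from $c_T=-\tau\delta/2$, compute backwards
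$$m_{t+1}=\int_{-1/2}^{1/2}[c_{t+1}+\tau\delta s]_0^P\,ds,\qquad c_t=\Psi(m_{t+1})-\mu_{t+1}.\tag{3.1}$$
Let $\pi^\tau$ be the threshold policy $Y_t=[X_t]_{\underline\vartheta_t}^{\overline\vartheta_t}$ with
$$\underline\vartheta_t=[c_t-\tau\delta/2]_0^P,\qquad \overline\vartheta_t=[c_t+\tau\delta/2]_0^P .$$

To state its value, let $\Lambda_m:[0,p_{\rm em}]\to\mathbb R$ be the lower convex hull of the points
$$(0,\ \delta m+p_{\rm out}P),\quad (p_{\rm out},\ \delta m-\tfrac\tau2p_{\rm out}^2),\quad (p_{\rm in},\ -\tfrac\tau2p_{\rm in}^2),\quad (p_{\rm em},\ -\tfrac\tau2p_{\rm em}^2).\tag{3.2}$$
Set
$$g_m(z)=\min_{0\le q\le p_{\rm em}}\big\{qz+\Lambda_m(q)+\tfrac\tau2q^2\big\},\tag{3.3}$$
$$U^\tau(x)=\int_0^x\Big[\bar p-\frac{y-c_0}{\tau}\Big]_{p_{\rm out}}^{p_{\rm in}}dy+\sum_{t=0}^{T-1}\Big(g_{m_{t+1}}(\underline\vartheta_t+\mu_{t+1})-p_{\rm in}\underline\vartheta_t\Big).$$
Computing the thresholds and $U^\tau(x)$ takes $O(T)$ arithmetic operations. The following theorem is proved in Appendix A.

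**Theorem 3.1.**

a) In every scenario, $\pi^\tau$ satisfies
$$\mathbb ER\ge U^\tau(x_0)-\frac{v(Z)}{2\tau}.$$
There is a scenario in which equality holds and $\pi^\tau$ is optimal among all policies. In it, each $Z_{t+1}$ takes at most two values given the past.

b) For every variance budget $\bar v>0$,
$$\inf_{Z:\,v(Z)\le\bar v}\ \sup_{a}\ \mathbb ER=\max_{\tau>0}\Big\{U^\tau(x_0)-\frac{\bar v}{2\tau}\Big\}.$$
The expression in braces is concave in $1/\tau$. For each maximizer $\tau$, the policy $\pi^\tau$ earns at least this value in every scenario with $v(Z)\le\bar v$.

On the left of b), the controller knows the scenario. So this knowledge is worth nothing in the worst case.

**Remark 3.2.** Let $T=1$, $x_0=0$ and $0<p_{\rm out}<p_{\rm in}$, and let $P$ be large. Then $\underline\vartheta_0=-\mu_1+\frac\tau2(p_{\rm em}-p_{\rm in}-\delta)$, provided this number is positive. With $\tau^2=\bar v/((p_{\rm em}-p_{\rm in})\delta)$, it is Scarf's order quantity.

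## 4. The price of the delay

From now on the forecast is zero. This describes a prosumer who has contracted for the forecast in advance and uses the tank for the errors. The results of this section are proved in Appendices B and C.

**Definition 4.1.** The *cost rate* $\Gamma$ of a class of policies is the infimum of all $\gamma\ge0$ for which there is a constant $C$ such that
$$\sup_a\mathbb ER\ \ge\ -\frac{\gamma}{2P}\,v(Z)-C$$
for all horizons, initial levels and scenarios.

We write $\Gamma^{\rm sch}_d$ and $\Gamma^{\rm rol}_d$ for the two kinds of delay, and $\Gamma^{\rm off}$ for the single policy $a\equiv0$. The two extreme cases have the rates familiar from reflected Brownian motion.

**Lemma 4.2.** $\Gamma_0^{\rm rol}=\delta$ and $\Gamma^{\rm off}=p_{\rm em}$.

Without delay, the network therefore lowers the cost rate by $p_{\rm em}-\delta$. The share of this saving that remains under a delay is
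$$S=\frac{p_{\rm em}-\Gamma}{p_{\rm em}-\delta}.$$

Let $M(\beta)=(1+\beta^2)/2$, and let $M^d$ be its $d$-th iterate. For $0\le\rho<1$ put
$$\gamma_d(\rho)=\min_{0\le\beta\le1}\frac{M^d(\beta)-\rho\beta}{1-\rho}.$$
The derivative $(M^d)'(\beta)=\prod_{k=0}^{d-1}M^k(\beta)$ increases strictly from $0$ to $1$. Hence the minimizer $\beta_0$ is unique, and the numbers $\beta_k=M^k(\beta_0)$ satisfy
$$0\le\beta_0<\dots<\beta_d<1,\qquad \beta_0\cdots\beta_{d-1}=\rho,\qquad \gamma_d(\rho)=\frac{\beta_d-\rho\beta_0}{1-\rho}.\tag{4.1}$$
In particular, $\gamma_d(0)=M^d(0)$ and $\gamma_1(\rho)=(1+\rho)/2$.

### 4.1. Scheduled trades

**Theorem 4.3.** For all prices and all $d\ge1$,
$$\Gamma_d^{\rm sch}=\delta+M^d(0)\,(p_{\rm em}-\delta),\qquad\text{that is,}\qquad S_d^{\rm sch}=1-M^d(0).$$
The rate is attained, with $C=p_{\rm in}P$, by trading only at the start of each block and using the thresholds
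$$\underline\vartheta=P\,\frac{M^d(0)(p_{\rm em}-p_{\rm in})}{\Gamma_d^{\rm sch}},\qquad \overline\vartheta=P-P\,\frac{M^d(0)\,p_{\rm out}}{\Gamma_d^{\rm sch}}.$$

The remaining shares are $\frac12,\frac38,\frac{39}{128},\dots$, independently of the prices. The thresholds need no information about the errors, not even their variance. They keep the post-state in $[0,P]$, so the theorem also holds under that constraint. With the timing of Bäuerle and Döttling, the worst-case cost per unit of variance is thus
$$\frac{p_{\rm em}+p_{\rm in}-p_{\rm out}}{4P},$$
exactly halfway between having no delay and having no network.

**Remark 4.4.** Independence does not improve the universal share $\frac12$. Suppose that $\delta=0$, or that $(p_{\rm out},p_{\rm in},p_{\rm em})$ is proportional to $(1,k-1,k)$ for an integer $k\ge2$. Then $\Gamma_1^{\rm sch}$ is unchanged if only i.i.d. heat balances with a bounded, positive density are admitted.

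### 4.2. Rolling delay

Let $u_t=X_t-W_t$ for $t\ge1$, and $u_t=0$ for $t\le0$. Thus $u_t^+$ is the shortfall and $u_t^-$ the overflow. We use two policies.

- The *proportional rule* is $a_t=u_{t+1-d}/(2d-1)$. It buys a fixed fraction of each shortfall and sells the same fraction of each overflow.
- The *fixed-lot rule* places an order at time $t\ge1$ if $W_t<0$ and no order was placed at times $t-d+1,\dots,t-1$. The order is $a_{t+d-1}=\Delta$, and all other trades are zero. The lot size is $\Delta=P\big(1-\beta_0/\gamma_d(p_{\rm in}/p_{\rm em})\big)$, where $\beta_0$ belongs to the parameter $p_{\rm in}/p_{\rm em}$ in (4.1).

**Theorem 4.5.** For all prices and all $d\ge1$,
$$p_{\rm em}\,\gamma_d\Big(\frac{\delta}{p_{\rm em}}\Big)\ \le\ \Gamma_d^{\rm rol}\ \le\ \min\Big\{p_{\rm em}-\frac{p_{\rm em}-\delta}{2d},\ \ p_{\rm em}\,\gamma_d\Big(\frac{p_{\rm in}}{p_{\rm em}}\Big)\Big\}.$$
The first upper bound is guaranteed by the proportional rule and the second by the fixed-lot rule. In particular, if $p_{\rm out}=0$, then
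$$\Gamma_d^{\rm rol}=p_{\rm em}\,\gamma_d(p_{\rm in}/p_{\rm em}),$$
and the fixed-lot rule attains this rate.

When surplus heat earns nothing, one outstanding order therefore suffices for every delay. The controller only has to observe whether the emergency heater runs.

**Corollary 4.6.** With $\rho=\delta/p_{\rm em}$,
$$\frac1{2d}\ \le\ S_d^{\rm rol}\ \le\ \frac{2}{d\,(1+\sqrt\rho)^2}.$$
For each $d$ the bounds meet as $\rho\to1$. If $p_{\rm out}=0$, then $dS_d^{\rm rol}\to2/(1+\sqrt\rho)^2$ as $d\to\infty$. Hence neither constant in $\frac12\le dS_d^{\rm rol}\le2$ can be improved.

**Remark 4.7.** The lower bound in Theorem 4.5 can be strict when $p_{\rm out}>0$. For $p_{\rm in}=p_{\rm out}=p_{\rm em}/2$ we have $\Gamma_2^{\rm rol}\ge\frac23p_{\rm em}$, whereas $\gamma_2(0)=\frac58$.

## 5. Numerical Results

We take the parameters of Bäuerle and Döttling, namely $P=1$, $p_{\rm out}=0.4$, $p_{\rm in}=1$ and $p_{\rm em}=3$. The cost rate is $0.6$ without delay and $3$ without a network. The table evaluates the formulas of Section 4. Intervals are rounded outwards, and the last one uses Corollary 4.6.

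| $d$ | $S_d^{\rm sch}$ | $\Gamma_d^{\rm sch}$ | $\underline\vartheta$ | $\overline\vartheta$ | $\Gamma_d^{\rm rol}$ |
|---|---|---|---|---|---|
| 1 | 0.500 | 1.800 | 0.556 | 0.889 | 1.80 |
| 2 | 0.375 | 2.100 | 0.595 | 0.881 | [2.20, 2.38] |
| 3 | 0.305 | 2.269 | 0.613 | 0.877 | [2.40, 2.56] |
| 4 | 0.258 | 2.380 | 0.623 | 0.875 | [2.52, 2.65] |
| 24 | 0.069 | 2.835 | 0.657 | 0.869 | [2.90, 2.95] |

With hourly periods, a daily schedule keeps about $7\%$ of the worst-case saving. The first row agrees with Section 3. For zero forecast and $\tau=5/9$, the recursion (3.1) has the fixed point $c=13/18$, which gives the band $[5/9,8/9]$.

## Appendix A. Proof of Theorem 3.1

Call a continuous function $U:\mathbb R\to\mathbb R$ *of type $c$* if it has slope $p_{\rm em}$ on $(-\infty,0)$, slope $0$ on $(P,\infty)$, and
$$U'(x)=\big[\bar p-(x-c)/\tau\big]_{p_{\rm out}}^{p_{\rm in}},\qquad 0<x<P.$$
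Such a function is concave. We first solve a single step.

**Lemma A.1.** Let $U$ be of type $c$, let $m=\int_{-1/2}^{1/2}[c+\tau\delta s]_0^P\,ds$, and let $g=U(0)+g_m$. Then $g$ is concave and differentiable, and the following hold.

(i) $g'\big(\Psi(m)+\tau(\bar p-q)\big)=q$ for $q\in[p_{\rm out},p_{\rm in}]$.

(ii) $U(z+\xi)+\xi^2/(2\tau)\ge g(z)+g'(z)\xi$ for all $z,\xi\in\mathbb R$.

(iii) For each $z$ there is a random variable $Q$ with mean $g'(z)$ and at most two values such that, for $\xi=\tau(g'(z)-Q)$, equality holds in (ii) and $Q$ is a supergradient of $U$ at $z+\xi$.

*Proof.* We may assume $U(0)=0$. The objective in (3.3) is affine in $z$ and strictly convex in $q$. So $g$ is concave and differentiable, and $\hat q=g'(z)$ is the unique minimizer. It is characterized by
$$-(z+\tau\hat q)\in\partial\Lambda_m(\hat q),\tag{A.1}$$
where subgradients are taken relative to $[0,p_{\rm em}]$.

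(i) Let $\delta>0$. The numbers $-z_i-\tau\bar p$, $i=1,\dots,4$, are the slopes of the chords between the points (3.2) over
$$[p_{\rm out},p_{\rm in}],\quad[p_{\rm out},p_{\rm em}],\quad[0,p_{\rm in}],\quad[0,p_{\rm em}].$$
One of these chords coincides with $\Lambda_m$ on $[p_{\rm out},p_{\rm in}]$, and all four points lie on or above its line. Changing its right endpoint cannot lower the slope, and changing its left endpoint cannot raise it. Its slope is therefore the maximum over left endpoints of the minimum over right endpoints, which is $-\Psi(m)-\tau\bar p$.

If $\delta=0$, the two middle points coincide. If that point lies on the hull, then $z_2\le z_4\le z_3$ and $\Psi(m)\in[z_2,z_3]$. Otherwise $z_3<z_4<z_2$ and $\Psi(m)=z_4$. In every case, $-\Psi(m)-\tau\bar p$ is a subgradient of $\Lambda_m$ throughout $[p_{\rm out},p_{\rm in}]$. Now (A.1) gives (i).

(ii) For $q\in[0,p_{\rm em}]$ let $G(q)=\max_w\{U(w)-qw\}$. By concavity, $U(w)=\min_q\{qw+G(q)\}$, and the minimizers are the supergradients of $U$ at $w$. The maximum defining $G$ is attained at
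$$x(q)=\begin{cases}P,&q<p_{\rm out},\\ [c+\tau(\bar p-q)]_0^P,&p_{\rm out}\le q\le p_{\rm in},\\ 0,&q>p_{\rm in}.\end{cases}$$
Thus $G(q)=\int_q^{p_{\rm em}}x(s)\,ds$, and $H(q)=G(q)-\tau q^2/2$ passes through the points (3.2). Between consecutive points $x(q)+\tau q$ is non-decreasing, so $H$ is concave there. Hence $H\ge\Lambda_m$, and (A.1) yields
$$D(q):=H(q)-\Lambda_m(\hat q)+(z+\tau\hat q)(q-\hat q)\ge0.$$
Expanding the square shows that
$$q(z+\xi)+G(q)+\frac{\xi^2}{2\tau}=g(z)+\hat q\xi+\frac{(\xi+\tau(q-\hat q))^2}{2\tau}+D(q).\tag{A.2}$$
Minimizing over $q$ proves (ii).

(iii) Let $Q$ have mean $\hat q$ and be supported on the endpoints of an edge of $\Lambda_m$ over $\hat q$. Then $\mathbb EH(Q)=\Lambda_m(\hat q)$, so $D(Q)=0$ almost surely. For $q=Q$ and $\xi=\tau(\hat q-Q)$, the last two terms of (A.2) vanish. So $Q$ is a minimizer and equality holds in (ii). ∎

*Proof of Theorem 3.1.* For $w\in\mathbb R$ and $y\in[0,P]$, the reward for clipping $w$ and then trading to $y$ is
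$$\psi(w,y)=p_{\rm out}(w-y)-\delta(y-w)^+-(p_{\rm em}-p_{\rm in})w^--p_{\rm out}(w-P)^+ .$$
This function is jointly concave. With $W_0=x_0$ and $U_T=\psi(\cdot,0)$,
$$R=\sum_{t=0}^{T-1}\psi(W_t,Y_t)+U_T(W_T).$$

*Step 1: the guarantee.* The function $U_T$ is of type $c_T$. Given $U_{t+1}$ of type $c_{t+1}$, define
$$h_t(y)=U_{t+1}(0)+g_{m_{t+1}}(y+\mu_{t+1}),\qquad U_t(w)=\max_{0\le y\le P}\{\psi(w,y)+h_t(y)\}.$$
By Lemma A.1, $h_t$ is concave and $h_t'(y)=\bar p-(y-c_t)/\tau$ for $|y-c_t|\le\tau\delta/2$. To the left of this interval $h_t'\ge p_{\rm in}$, and to the right $h_t'\le p_{\rm out}$. The maximum is therefore attained at $y=[w]_{\underline\vartheta_t}^{\overline\vartheta_t}$, and $U_t'=[h_t']_{p_{\rm out}}^{p_{\rm in}}$ on $(0,P)$. So $U_t$ is of type $c_t$. Since $U_t(0)=h_t(\underline\vartheta_t)-p_{\rm in}\underline\vartheta_t$, we get $U_0=U^\tau$ on $[0,P]$.

Under $\pi^\tau$, Lemma A.1(ii) gives
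$$U_t(W_t)\le\psi(W_t,Y_t)+\mathbb E\Big[U_{t+1}(W_{t+1})+\frac{(Z_{t+1}-\mu_{t+1})^2}{2\tau}\,\Big|\,\mathcal F_t\Big].\tag{A.3}$$
Taking expectations and summing proves the inequality in a).

*Step 2: a worst scenario.* Construct a scenario along the path of $\pi^\tau$. Given the past, draw $q_{t+1}$ as the variable $Q$ of Lemma A.1(iii) for $U_{t+1}$ and $z=Y_t+\mu_{t+1}$. Put
$$Z_{t+1}=\mu_{t+1}+\tau\big(h_t'(Y_t)-q_{t+1}\big).$$
This defines a finite tree on which (A.3) is an equality. Moreover, $q_t$ is a supergradient of $U_t$ at $W_t$ for $t\ge1$. Choose $q_0$ with the same property.

Keep this scenario fixed, and let $(W',Y')$ belong to any other policy. The pair $(W_t,Y_t)$ maximizes $\psi(w,y)+h_t(y)-q_tw$ over $\mathbb R\times[0,P]$. As $\psi$ is concave and $h_t$ is differentiable, it remains a maximizer when $h_t$ is replaced by its tangent at $Y_t$. Hence
$$\psi(W_t',Y_t')-\psi(W_t,Y_t)\le q_t(W_t'-W_t)-h_t'(Y_t)(Y_t'-Y_t).$$
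Also $U_T(W_T')-U_T(W_T)\le q_T(W_T'-W_T)$. We have $W'_{t+1}-W_{t+1}=Y'_t-Y_t$ and $\mathbb E[q_{t+1}\mid\mathcal F_t]=h_t'(Y_t)$, so the expectations of the right-hand sides sum to zero. Thus $\pi^\tau$ is optimal in this scenario.

*Step 3: the variance budget.* Let $\phi(\bar v)$ be the left-hand side in b). By a), $\phi$ is finite and
$$U^\tau(x_0)=\min_{v\ge0}\Big\{\phi(v)+\frac v{2\tau}\Big\},\tag{A.4}$$
which is concave in $1/\tau$. The function $\phi$ is non-increasing. It is convex, because two scenarios can be mixed by an $\mathcal F_0$-measurable coin. It tends to $-\infty$, as the choice $Z_1=\mu_1\pm\sqrt v$ with no later errors shows.

At $\bar v>0$, the function $\phi$ therefore has a negative subgradient $-1/(2\tau)$. For this $\tau$, the minimum in (A.4) is attained at $\bar v$. For every other $\tau$, (A.4) gives $U^\tau(x_0)-\bar v/(2\tau)\le\phi(\bar v)$. Together with a), this proves b). ∎

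## Appendix B. Proof of the lower bounds in Section 4

A *price process* is an adapted process $(q_t)_{t\ge0}$ with values in $[0,p_{\rm em}]$ such that
$$p_{\rm out}\le\mathbb E[q_{t+1}\mid\mathcal G_t]\le p_{\rm in}\quad\text{for all }t.$$
Let $\eta_t=\mathbb E[q_{t+1}\mid\mathcal F_t]-q_t$ be its drift, and put
$$s_T=\mathbb E\sum_{t<T}\operatorname{Var}(q_{t+1}\mid\mathcal F_t),\qquad n_T=\mathbb E\sum_{t<T}\eta_t^+ .$$

**Lemma B.1.** If $s_T\to\infty$ and $s_T/(2n_T)\to\gamma^*\in(0,\infty)$ along a sequence of horizons, then $\Gamma\ge\gamma^*$.

*Proof.* Let $\tau=P/\gamma^*$ and $Z_{t+1}=-\tau(q_{t+1}-q_t-\eta_t)$, so that $v(Z)=\tau^2s_T$. For every policy,
$$\mathbb E[p_{\rm in}a_t^+-p_{\rm out}a_t^-]\ge\mathbb E[q_{t+1}a_t],\qquad p_{\rm em}W_{t+1}^-\ge q_{t+1}u_{t+1}.$$
We have $a_t+u_{t+1}=X_{t+1}-X_t-Z_{t+1}$. Summation by parts gives
$$-\mathbb ER\ \ge\ \tau s_T-\mathbb E\sum_{t<T}X_t\eta_t+\mathbb E[(q_T-p_{\rm out})X_T-q_0x_0]\ \ge\ \tau s_T-Pn_T-2p_{\rm em}P .$$
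After division by $v(Z)\to\infty$, the right-hand side tends to $\gamma^*/(2P)$. ∎

Our main price processes make excursions to $0$ and $p_{\rm em}$. The next lemma supplies their lengths.

**Lemma B.2.** Let $\rho\in[0,1)$ and take $\beta_k$ from (4.1). Let $N\ge1$ have hazard rates $\lambda_j=\mathbb P(N=j\mid N\ge j)$ that run periodically through $1-\beta_{d-1},\dots,1-\beta_0$. Then any $d$ consecutive steps are survived with conditional probability $\rho$, and
$$\mathbb EN<\infty,\qquad \mathbb E\sum_{j\le N}\lambda_j=1,\qquad \mathbb E\sum_{j\le N}\lambda_j^2=2(1-\gamma_d(\rho)).$$

*Proof.* The survival probability is given by (4.1), and it implies $\mathbb EN<\infty$. The first sum equals $\sum_j\mathbb P(N=j)=1$. For the second, iterate the identity $1-\beta_{k+1}=\frac12(1-\beta_k)^2+\beta_k(1-\beta_k)$ to obtain
$$1-\beta_d=\frac12\sum_{j=1}^d\mathbb P(N\ge j)\lambda_j^2+\rho(1-\beta_0).$$
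Each later group of $d$ terms is $\rho$ times the preceding one. Hence
$$\frac12\,\mathbb E\sum_{j\le N}\lambda_j^2=\frac{1-\beta_d-\rho(1-\beta_0)}{1-\rho}=1-\gamma_d(\rho).\qquad∎$$

Cost rates are homogeneous in the prices, so in the next two proofs we take $p_{\rm em}=1$. We may also assume $p_{\rm out}>0$. Indeed, lowering $p_{\rm out}$ cannot lower a cost rate, and the claimed bounds are continuous at $p_{\rm out}=0$. We use the natural filtration of $q$.

*Lower bound in Theorem 4.3.* Take $N$ from Lemma B.2 with $\rho=0$, so that $N\le d$. Start with $q_0=p_{\rm in}$. At time $2dk$, the price lies in $\{p_{\rm out},p_{\rm in}\}$. In the next step it jumps to $e\in\{0,1\}$ with conditional mean $q_{2dk}$. It stays at $e$ for a number of time points given by an independent copy of $N$. It then moves to $p_{\rm in}$ if $e=1$ and to $p_{\rm out}$ if $e=0$, and remains there until time $2d(k+1)$.

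For $1\le j\le d$, the mean $\mathbb E[q_{2dk+j}\mid\mathcal F_{2dk}]$ is a convex combination of $q_{2dk}$, $p_{\rm in}$ and $p_{\rm out}$. For $d<j\le2d$, the price $q_{2dk+j}$ itself lies in $[p_{\rm out},p_{\rm in}]$. So $q$ is a price process.

Let $T$ be a multiple of $2d$ and put $n_T'=\mathbb E\sum_{t<T}\eta_t^-$. Since $q$ is bounded, $n_T'=n_T+O(1)$. Each excursion goes to $0$ with probability at least $1-p_{\rm in}$, so $n_T\to\infty$. The drift is $-(1-p_{\rm in})\lambda_j$ at the $j$-th time point of an excursion to $1$. It is $p_{\rm out}\lambda_j$ in an excursion to $0$, and zero otherwise. Lemma B.2 gives
$$\mathbb E\sum_{t<T}\eta_t^2=2(1-M^d(0))\big((1-p_{\rm in})n_T'+p_{\rm out}n_T\big).$$
Furthermore, $\mathbb Eq_T^2-q_0^2=s_T+\mathbb E\sum_{t<T}(2q_t\eta_t+\eta_t^2)$ and $q_t\eta_t=-\eta_t^-$. Consequently,
$$\frac{s_T}{2n_T}\to1-(1-M^d(0))(1-\delta)=\delta+M^d(0)(1-\delta).$$
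Apply Lemma B.1. ∎

*Lower bound in Theorem 4.5.* Let $\rho=\delta$ and $b=p_{\rm out}/(1-\rho)\in(0,1)$. Then $p_{\rm out}=(1-\rho)b$ and $p_{\rm in}=(1-\rho)b+\rho$, so $p_{\rm out}\le b\le p_{\rm in}$.

The process $q$ consists of independent cycles. In each cycle it first rests at $b$ for $d+1$ time points. It then spends $N$ time points at $e\in\{0,1\}$. Here $\mathbb Ee=b$, and $N$ is taken from Lemma B.2 independently of $e$.

We have $q_0=\dots=q_d=b$. If $t$ lies in a rest, then $\mathbb E[q_{t+d}\mid\mathcal F_t]=b$, because the values of future excursions have mean $b$ and are independent of the past and of all lengths. If $t$ lies in an excursion, that excursion is still running at time $t+d$ with probability $\rho$. Otherwise $t+d$ lies in the following rest. In this case
$$\mathbb E[q_{t+d}\mid\mathcal F_t]=\rho e+(1-\rho)b\in\{p_{\rm out},p_{\rm in}\}.$$
So $q$ is a price process for the rolling delay $d$.

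The drift is zero during rests and $\lambda_j(b-e)$ during excursions. The expected sum of $\eta_t^+$ over a cycle is thus $b(1-b)$. The expected sum of the conditional variances is
$$b(1-b)+\mathbb E(b-e)^2\ \mathbb E\sum_{j\le N}\lambda_j(1-\lambda_j)=2b(1-b)\gamma_d(\rho).$$
By the renewal reward theorem, $s_T\to\infty$ and $s_T/(2n_T)\to\gamma_d(\rho)$. Apply Lemma B.1. ∎

*Lower bounds in Lemma 4.2.* We have $\Gamma^{\rm off}\ge\Gamma_d^{\rm sch}$ for every $d$, and $M^d(0)\to1$. Hence $\Gamma^{\rm off}\ge p_{\rm em}$. For $d=0$ and $\delta>0$, let $q$ be the stationary chain on $\{p_{\rm out},p_{\rm in}\}$ that switches with probability $\varepsilon$. Then $s_T/(2n_T)=\delta(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

*Proof of Remark 4.4.* If $\delta=0$, let the $q_t$ be i.i.d. on $\{0,p_{\rm em}\}$ with mean $p_{\rm in}$. Then $s_T/(2n_T)=p_{\rm em}/2$.

For the prices $(1,k-1,k)$, let $q_0=1$ and $q_{t+1}=[q_t]_1^{k-1}\pm1$ with independent fair signs. The clipped chain has a uniform limit law, so $n_T/T\to1/(2(k-1))$. As $s_T=T$, we get $s_T/(2n_T)\to k-1=(p_{\rm em}+\delta)/2$.

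In both cases the balances in Lemma B.1 are i.i.d. Adding independent $N(0,\varepsilon^2)$ noise leaves the lower bound on $-\mathbb ER$ unchanged and raises $v(Z)$ by $\varepsilon^2T$. Let $\varepsilon\to0$. ∎

*Proof of Remark 4.7.* Let $p_{\rm em}=1$, $q_0=\frac12$ and $\varepsilon_0=0$. Draw $q_t\in\{0,1\}$ with conditional mean $(1+\varepsilon_{t-1})/2$, and let $\varepsilon_t\in[-1,1]$ be its deviation from that mean. Then $\mathbb E[q_{t+1}\mid\mathcal F_{(t-1)^+}]=\frac12$, so $q$ is a price process for $d=2$. Moreover,
$$\mathbb E\varepsilon_t^2=\tfrac14(1-\mathbb E\varepsilon_{t-1}^2)\to\tfrac15 .$$
For $t\ge1$ we have $\eta_t^+=(1-q_t)(1+\varepsilon_t)/2$, so $\mathbb E\eta_t^+=\frac14-\frac12\mathbb E\varepsilon_t^2\to\frac3{20}$. Hence $s_T/(2n_T)\to\frac23$. ∎

## Appendix C. Proof of the upper bounds in Section 4 and of Corollary 4.6

Again let $p_{\rm em}=1$. A change of the energy unit multiplies $R$ and $v(Z)/P$ by the same factor, so we may choose $P$ freely. Put $K_\kappa(w)=\frac12((\kappa-w)^+)^2$. Then
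$$K_\kappa(w)\ge\lambda(\kappa-w)-\tfrac12\lambda^2\qquad(\lambda\ge0).\tag{C.1}$$
If $\Phi$ has a $1$-Lipschitz derivative and $Y$ is $\mathcal F_t$-measurable, then
$$\mathbb E[\Phi(Y+Z_{t+1})\mid\mathcal F_t]\le\Phi(Y)+\tfrac12\mathbb E[Z_{t+1}^2\mid\mathcal F_t].\tag{C.2}$$

*Upper bound in Theorem 4.3.* Write $A=1-p_{\rm in}$, $B=p_{\rm out}$ and $\beta_k=M^k(0)$. Choose $P=\delta+(A+B)\beta_d$, which is the claimed rate. The thresholds become $\underline\vartheta=A\beta_d$ and $\overline\vartheta=P-B\beta_d=\underline\vartheta+\delta$.

Define $\Phi:\mathbb R\to\mathbb R$ by $\Phi(P)=0$ and $-\Phi'(w)=[p_{\rm in}+\underline\vartheta-w]_{p_{\rm out}}^{p_{\rm in}}$. For $k=0,\dots,d$ remaining periods in a block, let
$$\Phi_k(w)=\Phi(w)+K_{A\beta_k}(w)+K_{B\beta_k}(P-w).$$
The three summands have second derivative $1$ on non-overlapping intervals and $0$ elsewhere. So $\Phi_k'$ is $1$-Lipschitz. We claim that
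$$w^-+\Phi_{k-1}([w]_0^P)\le\Phi_k(w),\qquad 1\le k\le d.\tag{C.3}$$
For $w\in[0,P]$ this follows from $\beta_{k-1}\le\beta_k$. For $w<0$ it reduces to
$$-Aw+\tfrac12A^2\beta_{k-1}^2\le K_{A\beta_k}(w).$$
This is (C.1) with $\lambda=A$, because $\frac12\beta_{k-1}^2=\beta_k-\frac12$. For $w>P$, the same argument applies with $B$ and $P-w$ in place of $A$ and $w$.

At the start of a block, the trade from $x\in[0,P]$ to $y=[x]_{\underline\vartheta}^{\overline\vartheta}$ costs $\Phi(x)-\Phi(y)=\Phi_0(x)-\Phi_d(y)$. Combine this with (C.2) and (C.3), and sum over time. All $\Phi_k$ are non-negative on $[0,P]$, so
$$-\mathbb ER\le\Phi_0(x_0)+\tfrac12v(Z)\le p_{\rm in}P+\tfrac12v(Z).$$
By the choice of $P$, this is the assertion. ∎

*The fixed-lot rule.* Take $\beta_k$ from (4.1) with $\rho=p_{\rm in}$, and choose $P=\gamma_d(p_{\rm in})$. Then
$$\Delta=P-\beta_0>0,\qquad \beta_d+p_{\rm in}\Delta=P.\tag{C.4}$$
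In particular, $\beta_k\le P$ for $k\le d$.

Let $\kappa_t=\beta_{d-j}$ if an order was placed at time $t-j$ with $1\le j\le d-1$. Otherwise let $\kappa_t=P$. Then $\kappa_{t+1}$ is $\mathcal F_t$-measurable. We charge each order when it is placed, which can only increase the cost, and we define $a_T$ by the same rule as the other trades. We claim that, for $1\le t\le T$,
$$W_t^-+p_{\rm in}\Delta\,\mathbf 1_{\{\text{order at }t\}}+K_{\kappa_{t+1}}(X_t+a_t)\le K_{\kappa_t}(W_t).\tag{C.5}$$

Suppose an order was placed at time $t-j$ with $0\le j\le d-1$. Then the last term on the left equals $K_{\beta_{d-j-1}}(X_t)$. For $j=d-1$ this uses $K_P(x+\Delta)=K_{\beta_0}(x)$. If there is no such order, the term equals $K_P(X_t)$.

If $W_t\ge0$, no order is placed at $t$. The left side of (C.5) is then $K_\kappa(\min\{W_t,P\})=K_\kappa(W_t)$ for some $\kappa\le\kappa_t\le P$, and (C.5) holds.

If $W_t<0$, then $X_t=0$ and an index $j$ as above exists. For $j\ge1$ the left side is $-W_t+\beta_{d-j}-\frac12$. For $j=0$ it is $-W_t+p_{\rm in}\Delta+\beta_d-\frac12$. By (C.4), both equal $\kappa_t-W_t-\frac12$. Now (C.1) with $\lambda=1$ proves (C.5).

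Summing (C.5) and using (C.2), we obtain $-\mathbb ER\le K_P(x_0)+\frac12v(Z)$. Hence $\Gamma_d^{\rm rol}\le\gamma_d(p_{\rm in})$. ∎

*The proportional rule and the upper bounds in Lemma 4.2.* For every policy, $X_T=x_0+\sum a_t+\sum Z_t+\sum u_t$. Substituting this into $R$ gives
$$-\mathbb ER=(1-p_{\rm out})\,\mathbb E\sum u_t^++p_{\rm out}\,\mathbb E\sum u_t^-+\delta\,\mathbb E\sum a_t^+-p_{\rm out}x_0.\tag{C.6}$$

Let $a_t=\nu u_{t+1-d}$ with $0\le\nu\le1/(2d-1)$. By induction, all $u_t$ are square-integrable. The level plus the outstanding trades is
$$I_t=X_t+\nu(u_t+\dots+u_{t-d+1}),$$
and it satisfies $I_{t-1}+Z_t=I_t-(1+\nu)u_t$. Since $u_tX_t=-Pu_t^-$, squaring gives
$$(I_{t-1}+Z_t)^2=I_t^2+(1+\nu)\Big(2Pu_t^-+(1-\nu)u_t^2-2\nu\sum_{k=1}^{d-1}u_tu_{t-k}\Big).$$
We have $\sum_tu_tu_{t-k}\le\sum_tu_t^2$ and $2\nu(d-1)\le1-\nu$. So the terms quadratic in $u$ have a non-negative sum over $t$. Taking expectations bounds the total overflow. The same argument for $P-X_t$ bounds the total shortfall. Thus
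$$\mathbb E\sum_{t=1}^Tu_t^\pm\le\frac{v(Z)+P^2}{2P(1+\nu)}.\tag{C.7}$$

As $\sum a_t^+\le\nu\sum u_t^+$, the formulas (C.6) and (C.7) give the rate $(1+\nu\delta)/(1+\nu)$. For $\nu=1/(2d-1)$ this is $1-(1-\delta)/(2d)$, which completes the proof of Theorem 4.5. For $\nu=0$ it gives $\Gamma^{\rm off}\le1$.

Without delay, let $a_t$ be the amount $u_{t+1}$ of the system without trades. The levels stay the same, and no shortfall or overflow occurs. Now (C.6), together with (C.7) for $\nu=0$, gives $\Gamma_0^{\rm rol}\le\delta$. ∎

*Proof of Corollary 4.6.* The lower bound comes from the proportional rule. For the upper bound, let $f(y)=1-M(1-y)=y-y^2/2$, with iterates $f^d$. By Theorem 4.5,
$$(1-\rho)^2S_d^{\rm rol}\le(1-\rho)(1-\gamma_d(\rho))=\max_{0\le y\le1}\{f^d(y)-\rho y\},$$
with equality if $p_{\rm out}=0$. For $0<y\le1$, the identity $1/f(y)=1/y+1/(2-y)$ gives
$$\frac1y+\frac d2\le\frac1{f^d(y)}\le\frac1y+\frac d{2-y}.\tag{C.8}$$
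With $y=2x/d$, the left inequality yields
$$f^d(y)-\rho y\le\frac2d\Big(\frac x{1+x}-\rho x\Big)\le\frac2d(1-\sqrt\rho)^2 .$$
This proves the upper bound. If $p_{\rm out}=0$, then $\rho>0$. For the fixed value $x=\rho^{-1/2}-1$, (C.8) shows that $d\,(f^d(y)-\rho y)\to2(1-\sqrt\rho)^2$. This proves the limit. ∎
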